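\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\Acom}{\mathcal{A}_{Com}}
\newcommand{\AP}{\mathcal{A}_P}
\newcommand{\AO}{\mathcal{A}_O}
\newcommand{\TM}{\mathcal{M}}
\newcommand{\View}{\mathcal{V}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\seen}{\mathsf{see}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\may}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Audit in Strategic Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In strategic argumentation, collusion is discouraged by auditing players against a standard of play that never harms an honest player.
Maher showed that requiring minimal moves is such a standard, and asked whether it can be raised.
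We show that, for a player who bears the burden of proof and knows nothing about her adversary's arguments, it cannot.
We then allow her to know that her adversary's arguments do not touch a given core of arguments.
Under the grounded semantics it then becomes undecidable whether one of her moves dominates another, although every game is finite.
Two consequences follow in this setting.
Every harmless standard that includes minimality and can be audited by an algorithm can be raised further.
And there is a natural harmless standard, itself undecidable, under which a compliant move can still be found in polynomial time with an NP oracle, while the collusion problem is undecidable.
For the adversary of a player who bears the burden, dominance is decidable for every core.
\end{abstract}

\section{Introduction}

In strategic argumentation two players alternately disclose private arguments, each trying to control the status of one focal argument \cite{SA,Maher16,survey}.
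The players usually act for clients, and so there is a danger that a player will lose on purpose.
Maher \cite{Maher20} proposed to meet this danger by audit.
Players are held to a \emph{standard}, and the standard must be \emph{justified}: obeying it must not cost a player a game that she could have won.
He showed that it is justified to require inclusion-minimal moves.
Under that standard and the grounded semantics, he places honest play in $\Delta^p_2$ and the planning of collusion one step higher, at $\Sigma^p_2$.

That paper ends with an open problem.
Can the standard be raised, by requiring moves with fewer arguments or moves that avoid self-inflicted injury, and what would this do to resistance to collusion?
To forbid a move in favour of another, we need to know that the second is at least as good whatever the adversary holds.
This depends on what the player knows.

\begin{example}\label{ex:intro}
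The proponent $P$ wants $A$ to be in the grounded extension, and $A$ is attacked by $B_1$ and $B_2$.
She holds $C_1$, which attacks $B_1$; $C_2$, which attacks $B_2$; and $E$, which attacks both.
Her minimal moves are $\{E\}$ and $\{C_1,C_2\}$.

We cannot require the smaller move.
The opponent might hold a single argument that is attacked by $E$ and attacks $B_1,B_2,C_1,C_2$ and $E$.
This argument is useless after $\{C_1,C_2\}$.
After $\{E\}$ it leaves nothing unattacked, and $P$ loses.

Suppose, however, that $P$ knows that no argument of her opponent is in conflict with $E$, perhaps because $E$ concerns a matter that the parties have stipulated.
Then $E$ only rejects arguments that $P$ needs rejected anyway, and we can safely require $\{E\}$.
\end{example}

A set of arguments that new arguments cannot touch is called a \emph{core}.
The notion is due to Baumann, Dvo\v{r}\'ak, Linsbichler and Woltran \cite{BDLW}, who used it to relativize strong equivalence \cite{OW}.
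The empty core gives the setting of \cite{Maher20}.

Our answer to the open problem depends on the core and on the burden of proof.
A player \emph{bears the burden} if she must get the focal argument accepted (or rejected) in the grounded extension, or in some stable extension.
Table~\ref{table:results} summarizes the results on dominance between moves.
For the grounded semantics they cover both players and all the aims of \cite{Maher20}.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l||l|l|}
\hline
Audited player & Empty core & Arbitrary core \\
\hline\hline
Bears the burden, grounded & minimality cannot be raised & undecidable \\
\hline
Bears the burden, stable & minimality cannot be raised & open \\
\hline
Adversary bears the burden & decidable & decidable \\
\hline
\end{tabular}
\caption{\label{table:results} Dominance between moves (Theorems \ref{thm:empty}, \ref{thm:dec} and \ref{thm:main}).}
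\end{center}
\end{table}

The main result is the undecidability.
It has two consequences for a player who bears the burden under the grounded semantics, when cores are allowed.
First, the search for higher standards has no end.
Given any program that audits a justified standard including minimality, we can compute a collusion that it misses and a higher justified standard that prevents it (Theorem~\ref{thm:noend}).
Second, the cardinality requirement has a justified form, which forbids a move when a move with fewer arguments dominates it.
Under this standard compliant play is no harder than before, but the collusion problem is equivalent to the halting problem (Theorem~\ref{thm:collusion}).
This separation needs no complexity-theoretic assumption.

The problems of play and corruption in \cite{SA,Maher16,Maher20} all lie within PSPACE, and equivalence relative to a core is decidable \cite{BDLW}.
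Slany and Kienreich \cite{SK} show that detecting collusion is undecidable when the strategies are given as Turing machines.
Our inputs are finite graphs, and the status of a position is computable in polynomial time.
Our proof uses the familiar idea that local constraints together with reachability can describe a computation (see, for example, \cite{IRRSY}).
The difficulty is to enforce such constraints through play, against an adversary whose arguments can attack each other, and anything outside the core, in any way.

\section{Background}

\subsection{Abstract Argumentation}

An \emph{argumentation framework} \cite{Dung95} is a finite set of arguments with an attack relation.
Two arguments are \emph{in conflict} if one attacks the other.
A \emph{stable extension} is a conflict-free set that attacks every argument outside it. It accepts its members and rejects the rest.

The \emph{grounded} labelling is computed by a \emph{derivation} with two kinds of step: accept an argument whose attackers have all been rejected, or reject an argument that has an accepted attacker.
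The final result does not depend on the order of steps.
The accepted arguments form the grounded extension. Labelled arguments are \emph{decided}, and the others are \emph{undecided}.
The following facts are immediate from the form of the steps.

\begin{itemize}
\item[(G1)] An undecided argument has an undecided attacker, and is in conflict with no accepted argument.
\item[(G2)] A partial derivation remains valid if we delete arguments that it does not accept, along with the steps that reject them.
\item[(G3)] If every member of $W$ has an attacker in $W$, and no member has an accepted attacker outside $W$, then all of $W$ is undecided.
\item[(G4)] If all attackers of $W$ outside $W$ are rejected, then $W$ is labelled as in the framework induced on $W$.
\end{itemize}

\subsection{Computability}

The halting problem is complete for the recursively enumerable (r.e.) sets.
We use it in the following form, which is a variant of the usual computation table.

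\begin{lemma}\label{lem:table}
From a Turing machine $\TM$ we can compute a finite alphabet $\Sigma$, a set of \emph{marked} letters, four distinct unmarked letters $\alpha_1,\alpha_2,\alpha_3,\omega$, and relations $H,V\subseteq\Sigma^2$ with the properties below.
Call $x_1\ldots x_n$ a \emph{table of width $m$} if $x_1=\alpha_1$, $x_n=\omega$, $x_{m+1}$ is marked, and $(x_i,x_{i+1})\in H$ and $(x_i,x_{i+m})\in V$ whenever the indices are in range.
\begin{enumerate}
\item Every $H$-path from $\alpha_1$ to $\omega$ contains a marked letter.
\item If there is a table then $\TM$ halts on the blank tape.
\item If $\TM$ halts on the blank tape then there is a table of width $m\equiv 7 \pmod{12}$ in which $\alpha_j$ occurs exactly at position $j$, marked letters exactly at position $m+1$, and $\omega$ exactly at the last three positions.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $\TM$ is deterministic, never moves left of its first cell, and does not start in its halting state.
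Let $\Gamma$ consist of the tape symbols, the state-symbol pairs, and a separator $\#$.
Take new symbols $\triangleright_1,\triangleright_2,\Box,\$$, read respectively as the initial head on a blank, a blank, a blank, and $\#$.
Let $\lambda$ be the local update rule, from triples of symbols to $\Gamma$, where separators stay in place and a head that steps onto a separator disappears.
For $m\geq 5$ put
\[
y_0\ldots y_m=\#\triangleright_1\triangleright_2\Box^{m-3}\$,
\qquad y_{i+m}=\lambda(y_{i-1},y_i,y_{i+1})\quad(i\geq1).
\]
The halting state appears in this sequence for all large $m$ if $\TM$ halts, and for no $m$ otherwise.

Let $\Sigma$ consist of $\omega$ and the factors of length three of strings in $\#\triangleright_1\triangleright_2\Box\Box\Box^*\$\Gamma^*$.
The first three factors are $\alpha_1,\alpha_2,\alpha_3$, and the marked letters are those that begin with $\$$.
$H$ contains the pairs of triples that overlap in two symbols, the pair $(\omega,\omega)$, and $(x,\omega)$ when the middle symbol of $x$ contains the halting state.
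$V$ contains every $(x,\omega)$, and the pairs of triples $(x,x')$ where the middle symbol of $x'$ is $\lambda(x)$.

Before its first $\omega$, an $H$-path from $\alpha_1$ spells a prefix of one of the strings above, and it must pass $\$$ to reach a halting state.
In a table, $V$ forces this prefix to agree with $y_0y_1\ldots$ up to that halting state.
This gives 1 and 2.
For 3, choose a large $m\equiv7$, take $x_i=(y_{i-1},y_i,y_{i+1})$ until $y_i$ contains the halting state, and append $\omega\omega\omega$.
\end{proof}

\section{Strategic Argumentation}

We follow \cite{Maher16,Maher20}.
A \emph{split argumentation framework} divides the arguments into a common pool $\Acom$ and private sets $\AP$ and $\AO$, held by the proponent $P$ and the opponent $O$.
We take the focal argument $a$ to be in $\Acom$.
$P$ has an aim concerning $a$, and the aim of $O$ is its negation.
The players alternate, with $P$ first.
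A \emph{move} transfers a set of the player's private arguments to the pool.
It must be \emph{effective}: her aim must hold in the framework induced on the new pool.
A player with no effective move loses.
A move is \emph{minimal} if it is effective and no proper subset is effective.

Under the grounded semantics, $O$ bears the burden when $P$ has the Unrejected aim of \cite{Maher20}.
All the other aims in that paper say that $a$ is accepted, and then $P$ bears the burden.
Under the stable semantics, $P$ bears it for the Existential aim, and $O$ bears it for the Universal and Unrejected aims.

The \emph{view} of the player to move consists of the pool, her private arguments, the attacks on the union $N$ of these two sets, and a subset of $N$ called her \emph{core}.
A \emph{scenario} for the view is a finite set $B$ of private arguments for her adversary, with arbitrary attacks within $B$, and arbitrary attacks in either direction between $B$ and the members of $N$ outside the core.
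The core stays fixed during play.

A view and a scenario determine a finite game.
An effective move \emph{wins} in the scenario if the player has a winning strategy after making it, and \emph{loses} otherwise.
An effective move $M'$ \emph{dominates} $M$ if $M'$ wins in every scenario in which $M$ wins.

\medskip\noindent
\textbf{The Dominance Problem}

\textbf{Instance} A view, and effective moves $M$ and $M'$.

\textbf{Question} Does $M'$ dominate $M$?
\medskip

The complement of this problem is r.e., since we can enumerate the scenarios and solve each game.
The next lemma is the dominance theorem of \cite{Maher20}. We include a proof for the present definitions.

\begin{lemma}\label{lem:min}
If $M'\subseteq M$ are effective then $M'$ dominates $M$.
\end{lemma}
\begin{proof}
Suppose $M$ wins, and the adversary answers $M'$ with $Y$.
If $Y$ is also an effective answer to $M$, the player adds what remains of $M$ together with her winning response to $Y$.
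Otherwise adding $M\setminus M'$ is effective, and any position that the adversary can then reach was reachable directly after $M$.
\end{proof}

\section{Standards and Audit}

A \emph{standard} specifies, for each view, which effective moves are permitted.
It is \emph{justified} if, in every view and scenario where some move wins, some permitted move wins.
One standard is \emph{at least as high} as another if it permits only moves that the other permits.
By Lemma~\ref{lem:min}, the standard of minimal moves is justified.

We begin with the empty core.
Here no condition on cardinality or self-injury can be added for a player who bears the burden.

\begin{theorem}\label{thm:empty}
Suppose a player bears the burden and her core is empty.
For each minimal move $M$ there is a scenario, with at most three arguments, in which $M$ wins and every other minimal move loses.

Consequently, on such views, no justified standard is strictly higher than minimality.
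\end{theorem}
\begin{proof}
If her aim already holds then $\emptyset$ is the only minimal move, and it wins in the empty scenario. So assume that it does not.
Let $X=\Acom\cup M$ and $D=N\setminus X$. Every other minimal move $M'$ meets $D$.
Let $N^-$ be $N\setminus\{a\}$ if she wants $a$ accepted, and $N$ if she wants $a$ rejected.

For the grounded semantics, take one argument $y$ that attacks all of $N^-$ and is attacked by all of $D$.
After $M$, the argument $y$ would be unattacked and would leave her aim satisfied, so the adversary has no move.
After $M'$ the adversary plays $y$.
Now every argument has an attacker, whatever the player adds.
(If she wants $a$ accepted, then $a$ has an attacker in $\Acom$ because her aim did not hold.)
So nothing is decided, and she loses.

For the stable semantics, take $g,y_1,y_2$.
Let $g$ attack all of $X\cap N^-$, let all of $D$ attack $y_1$, let $y_1$ attack $y_2$, and let $y_2$ attack all of $D$.
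After $M$, the arguments $y_1,y_2$ are disconnected from the pool, and $g$ leaves her aim satisfied. Again the adversary has no move.

After $M'$ the adversary plays all three arguments.
Suppose some later pool has a stable extension $E$. It contains $g$.
If $E$ met $D$, it would omit $y_1$ and so contain $y_2$, which is a conflict.
Hence $y_1\in E\subseteq\{g,y_1,a\}$, and every member of $M'\cap D$ must be attacked by $a$, with $a\in E$.
If she wants $a$ rejected this is impossible, because $g$ attacks $a$.
If she wants $a$ accepted, take a stable extension of $\Acom\cup M'$ containing $a$.
It remains stable when arguments outside it are deleted, so it contains the minimal move $M'$. Thus $a$ attacks no member of $M'$.
So no later pool has a stable extension, and she loses.
\end{proof}

For the other player, only boundedly many scenarios need be examined.

\begin{theorem}\label{thm:dec}
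Suppose a player's adversary bears the burden.
Then, for arbitrary cores, her Dominance Problem is decidable.
Moreover, she has a decidable justified standard, at least as high as minimality, such that no justified standard is strictly higher.
\end{theorem}
\begin{proof}
A minimal move of the adversary has at most as many arguments as the pool before the move.
To see this, fix a derivation or stable extension that witnesses his aim.
For each rejected argument of the old pool, choose one accepted attacker; in a derivation, choose the one that was used.
Deleting the new arguments that were not chosen preserves the witness.

Let the player have $n$ private arguments, and fix a scenario $B$.
For each of her losing moves, Lemma~\ref{lem:min} gives the adversary a winning strategy that makes only minimal moves.
A play consistent with it is determined by the turn, if any, at which each of her arguments is disclosed. So there are at most $(n+1)^n$ such plays.
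In each, the adversary moves at most $n+1$ times, and a move raises the number of his disclosed arguments from $h$ to at most $2h+|N|$.
Thus these strategies together use a set $B'\subseteq B$ of at most $2^n(n+1)^n2^{n+1}|N|$ arguments.

Moves that lose in $B$ still lose in $B'$.
Moves that win in $B$ still win in $B'$, since the adversary has fewer options.
So we can compute the family of all sets that arise as the set of winning moves in some scenario.
This decides dominance.
For the standard, permit an inclusion-minimal set of minimal moves that meets every nonempty member of this family.
\end{proof}

This argument fails when the adversary only needs to keep $a$ undecided, because a minimal move can then be an arbitrarily long chain of undecided arguments.
Our main theorem shows that there is no computable bound at all.

\begin{theorem}\label{thm:main}
Consider a player who bears the burden under the grounded semantics.
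From a Turing machine $\TM$ we can compute a view $\View(\TM)$, with a nonempty core, that has exactly two minimal moves $R$ and $T$, where $|R|=1$ and $|T|=2$, such that:
\begin{enumerate}
\item in a certain scenario with one argument, the adversary has no answer to $R$, and has an answer to $T$ that ends the game in his favour;
\item $R$ dominates $T$ if and only if $\TM$ does not halt on the blank tape.
\end{enumerate}
Consequently, her Dominance Problem is co-r.e.-complete.
\end{theorem}

\section{Undecidability of Dominance}

The move $T$ will win exactly when the adversary's arguments obey a finite list of rules.
The move $R$ will lose only when they can pass a series of stages, three of which call for a chain of undecided arguments.
We show that a scenario can do both exactly when there is a table.

\subsection{The Construction}

Apply Lemma~\ref{lem:table} to $\TM$.
A \emph{colour} is a pair of a letter and a \emph{residue} modulo 12, where the residue must be 8 if the letter is marked.
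Its \emph{side} is its residue modulo 3, taken in $\{1,2,3\}$.
It is \emph{final} if its letter is $\omega$.
The \emph{initial} colours are $c_j=(\alpha_j,j)$ for $j=1,2,3$.
Write $c\may d$ if the residue of $d$ minus the residue of $c$ is
\begin{itemize}
\item $-3$; or
\item $1$, and $(c,d)$ is neither $(c_1,c_2)$ nor $(c_2,c_3)$; or
\item $7$, and the letters of $c$ and $d$ form a pair in $V$.
\end{itemize}
These differences are odd, and no two of them sum to $0$ modulo 12. So $\may$ has no cycle of length at most three.
Only the difference $-3$ stays within a side.

\paragraph{Ports.}
The arguments outside the core are called \emph{ports}. They are all in the common pool, and they are:
\begin{itemize}
\item \emph{signals} $\eps_1,\ldots,\eps_L$;
\item \emph{switches}, namely one argument $w_c$ for each colour $c$, and one further argument $s$;
\item a \emph{root} $\rho$, and a \emph{detector} $\delta_c$ for each colour $c$.
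\end{itemize}
We fix a schedule of sets of switches $\on(0),\ldots,\on(L)$, and this determines $L$.
The set $\on(0)$ contains all switches.
For $t=1,2,3$, the set $\on(t)$ consists of the $w_c$ where $c$ does not have side $t$.
From $t=4$ the schedule runs four times through a list of all sets of switches that omit at most three of the $w_c$.
A colour $c$ is \emph{enabled} at $t$ if $w_c\notin\on(t)$ and, in case $c$ is final, $s\notin\on(t)$.

Say that each signal \emph{precedes} each switch, each $w_c$ precedes $s$, and $\rho$ precedes each detector.
The pool contains the following core arguments.
\begin{itemize}
\item For each port $p$, an argument $\bar p$ attacked by $p$, and an argument $\hat p$ attacked by $p$ and $\bar p$. The argument $\hat p$ attacks the ports that $p$ precedes.
\item For each $t\geq1$ and switch $\sigma\notin\on(t)$, an argument $o_{\sigma,t}$ that attacks $\sigma$. It is attacked by $\eps_t$, and by $\hat p$ for each $p$ that precedes $\sigma$.
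\item An argument $u$ that attacks itself and $s$.
\end{itemize}
Note that $\hat p$ is rejected if $p$ is decided, and is undecided otherwise.

The player's private arguments have no attackers. They include $q_*$ and $r_1,\ldots,r_L$.
The argument $q_*$ attacks $u$, $r_1$ attacks every $o_{s,t}$, and $r_4$ attacks every $o_{w_c,t}$.
Only three combinations of $q_*,r_1,r_4$ will arise in play:
\emph{test mode}, with $q_*$ alone present;
\emph{path mode}, with $r_1$ alone;
and \emph{clock mode}, with $r_1$ and $r_4$.
The labels of the ports depend only on the mode and on the set $Y$ of arguments that the adversary has disclosed.

\paragraph{Rules.}
An \emph{observation} labels every port as accepted or rejected.
If $Y$ decides all ports in test mode then $Y$ \emph{produces} the resulting observation.
A colour $c$ is \emph{visible} if $\delta_c$ is rejected.
An observation is \emph{legal} if it satisfies these two conditions.
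\begin{itemize}
\item[(L1)] At most one signal is rejected. Its index is the \emph{time} $t$, with $t=0$ if there is none. The accepted switches are exactly $\on(t)$.
\item[(L2)] Every visible colour is enabled, and $\rho$ is rejected exactly when an initial colour is visible.
\end{itemize}
Each illegal observation is a \emph{forbidden sequence} of length one.
A sequence of two legal observations is forbidden if it violates the next condition.
\begin{itemize}
\item[(L3)] Time does not decrease. If some colour is visible in the first observation and enabled in the second, then some colour is visible in the second.
\end{itemize}

A \emph{probe} of a set $C$ of at most three colours is a time $t\geq4$ with $\on(t)=\{w_c: c\notin C\}$.
We write $\seen(d\mid b,c)$ for any legal observation at a probe of $\{b,c,d\}$ in which $d$ is visible, and $\miss(d\mid b,c)$ for any in which it is not. We use the same notation with fewer colours.
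The remaining forbidden sequences are those of the following forms, for any residue $r$.
\begin{itemize}
\item[(F1)] $\seen(d),\ \miss(d\mid c)$, where $c\neq d$ and not $c\may d$.
\item[(F2)] $\seen(c),\ \seen(d\mid c)$, where $c,d$ have residues $r,r+1$ and their letters do not form a pair in $H$.
\item[(F3)] $\seen(b_0),\ \miss(b_0\mid b_3),\ \seen(b_1\mid b_0),\ \miss(b_3\mid b_1,b_2)$, where $b_i$ has residue $r+i$.
\item[(F4)] $\seen(b),\ \seen(c\mid b,d),\ \miss(c\mid b,d),\ \seen(c\mid b,d)$, where $c,d$ have residues $r,r+3$, and either $b$ has residue $r-1$ or $b=c=c_1$.
\item[(F5)] $\seen(c_1),\ \seen(d\mid c_1)$, where the letter of $d$ is marked.
\item[(F6)] $\seen(d),\ \miss(d\mid c),\ \seen(c'\mid c),\ \seen(d'\mid c',d)$, where $c,c',d,d'$ have residues $r,r+1,r+7,r+8$.
\end{itemize}
The set of forbidden sequences is finite and computable from $\TM$.
A scenario $B$ is \emph{obedient} if every $Y\subseteq B$ decides all ports in test mode, and no chain $Y_1\subseteq\cdots\subseteq Y_k\subseteq B$ produces a forbidden sequence.

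\paragraph{The player's moves.}
A \emph{test state} is a function $q$ that assigns to each forbidden sequence $\phi$ a position $q(\phi)\in\{1,\ldots,|\phi|\}$.
The player's private arguments are $r_1,\ldots,r_L$, $q_*$, and the test states.
We order them partially: $r_1<\cdots<r_L$; test states are ordered pointwise; and $q_*$ is below every test state.

Each private argument has a list of \emph{terms}.
A term is a set of arguments of the form $p$ or $\bar p$, for ports $p$, and it \emph{holds} if all its members are rejected.
Thus a term can require some ports to be rejected and others to be accepted.
\begin{itemize}
\item $q_*$ has no terms.
\item A test state $q$ has one term for each observation that, for every $\phi$, differs from entry $q(\phi)$ of $\phi$. The term requires exactly that observation.
\item $r_t$ has singleton terms expressing each of the following: $\eps_t$ is accepted; another signal is rejected; $\rho$ is rejected; a detector is rejected. If $t\leq3$ it also has the term that $\rho$ is accepted. If $t\geq4$ it also has, for each switch, the term that the switch is rejected.
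\end{itemize}
We say that $Y$ \emph{passes stage $t$} if no term of $r_t$ holds with $Y$ disclosed, in path mode for $t\leq3$ and in clock mode for $t\geq4$.

For each private argument $q$, add to the pool an argument $\bar q$ attacked by $q$.
For each term $\tau$ of $q$, add an argument $[q,\tau]$, attacked by the members of $\tau$, by $\bar q'$ for each $q'\leq q$, and by each private $q'\not\leq q$.
Finally, add an argument $\mathit{no}$ attacked by every $[q,\tau]$, and an argument $\mathit{yes}$ attacked by $\mathit{no}$.
The focal argument is $\mathit{yes}$ if the player wants acceptance, and $\mathit{no}$ if she wants rejection.
The core consists of all arguments except the ports. This completes $\View(\TM)$.

The player's aim holds exactly when, for some $q$, she has disclosed precisely $\{q':q'\leq q\}$ and a term of $q$ holds.
So her moves amount to climbing the partial order.
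Let $R=\{r_1\}$ and $T=\{q_*,q_0\}$, where $q_0$ is the least test state.
With $Y=\emptyset$ the signal $\eps_1$ is accepted, so $R$ is effective.
In test mode, $Y=\emptyset$ produces the legal observation with time $0$. This begins no forbidden sequence, so $T$ is effective.
Every effective move contains $R$ or $T$, so these are the minimal moves.

\begin{lemma}\label{lem:T}
$T$ wins in a scenario if and only if the scenario is obedient.
If $R$ loses in a scenario $B$, then every stage is passed by some subset of $B$.
\end{lemma}
\begin{proof}
After $T$ the player can move only among test states.
If some $Y$ leaves a port undecided, the adversary plays $Y$, and no term of any test state holds.
If $Y_1\subseteq\cdots\subseteq Y_k$ produces a forbidden $\phi$, he answers each state $q$ by extending his disclosed set to $Y_{q(\phi)}$.
This is possible because $q(\phi)$ never decreases, and it is effective. The player eventually runs out of moves.

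Suppose the scenario is obedient.
After each move of the adversary, and for each $\phi$, the player advances $q(\phi)$ for as long as that entry of $\phi$ equals the current observation.
The entries before $q(\phi)$ have then been produced by a chain, so she never runs off the end of $\phi$.
A term of the new state holds. Thus she always has a move, and she wins.

After $R$, let the player always move to the first later $r_t$ for which a term holds.
If she loses a play with this strategy, then each stage she occupied was passed by the adversary's answer.
Each other stage was passed by his disclosed set at the turn when she skipped it or was unable to move.
\end{proof}

\subsection{From a Table to a Scenario}

\begin{lemma}\label{lem:yes}
If $\TM$ halts then there is a scenario in which $T$ wins and $R$ loses.
\end{lemma}
\begin{proof}
Take the table $x_1\ldots x_n$ of width $m$ from Lemma~\ref{lem:table}(3).
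The scenario has arguments $e_1,\ldots,e_L$ and $z_1,\ldots,z_n$.
Each $e_t$ attacks $\eps_t$ and every $e_i$ with $i<t$.
Give $z_k$ the colour $c=(x_k,k\bmod 12)$.
It attacks $\delta_c$, and also $\rho$ if $k\leq3$.
It is attacked by $w_c$, and also by $s$ if $c$ is final.
Where the indices are in range, $z_k$ attacks
\[
z_{k-3},\qquad z_{k+m},\qquad\text{and every } z_l \text{ with } l\equiv k+1 \pmod{12} \text{ and } l\neq k+1 .
\]
All these attacks respect $\may$.
The last kind ensures that, while $z_k$ is accepted, the only argument of residue $k+1$ that can be accepted is $z_{k+1}$.

\emph{The scenario is obedient.}
Take any subset, in test mode.
Its latest $e_t$, if it has one, is accepted and rejects the earlier ones.
So the signals are decided, then the $w_c$, and then $s$, in agreement with (L1).
The $z_k$ whose colours are not enabled are rejected.
The others lie in one side or have at most three colours, so they form an acyclic graph.
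They are therefore decided, and if there are any then one is accepted.
Hence all ports are decided, and (L2) and (L3) hold.

We check that no chain produces (F1)--(F6). An argument that is present at one observation is present at all later ones.
\begin{itemize}
\item[(F1)] An argument of colour $d$ is present, and it has no enabled attacker among the $z_k$ at the second probe. So $d$ is visible there.
\item[(F2)] Some $z_k$ of colour $c$ is present, and it is accepted at the second probe. If $d$ is visible there then $z_{k+1}$ has colour $d$, so the letters form a pair in $H$.
\item[(F3)] The first three observations show, in turn, that some $z_k$, $z_{k+3}$ and $z_{k+1}$ are present, with colours $b_0$, $b_3$ and $b_1$. At the last probe $z_{k+1}$ is accepted. It rejects every argument of colour $b_2$ except $z_{k+2}$, which does not attack $z_{k+3}$. So $b_3$ is visible.
\item[(F4)] After the first observation, at most one fixed argument $z_k$ of colour $c$ can be accepted at a probe of $\{b,c,d\}$. This is because an argument $z_{k-1}$ of colour $b$ is present, or because $c=c_1$. The second observation shows that $z_k$ is present, and the third that it has an enabled attacker, of a colour other than $c$. That attacker is accepted at every later probe of $\{b,c,d\}$, so $c$ is not visible at the fourth.
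\item[(F5)] The argument $z_1$ is present and accepted. It attacks $z_{m+1}$, the only argument with a marked letter.
\item[(F6)] The first three observations show that some $z_{k+m}$, $z_k$ and $z_{k+1}$ are present, with colours $d$, $c$ and $c'$. At the last probe $z_{k+m}$ and $z_{k+1}$ are accepted. The former rejects every argument of colour $d'$ except $z_{k+m+1}$, and the latter rejects that one.
\end{itemize}
By Lemma~\ref{lem:T}, $T$ wins.

\emph{$R$ loses.}
The adversary answers $r_t$ by extending his disclosed set to contain $e_1,\ldots,e_t$ and all $z_k$ of side at most $t$.
Then $\eps_t$ is the only rejected signal.
If $t\leq3$, the $z_k$ of sides other than $t$ are rejected.
The switch $s$ is undecided because of $u$, and the $z_k$ of side $t$ form an undecided path from $s$ to $\rho$.
So $\rho$ is undecided and no detector is rejected.
If $t\geq4$, every $w_c$ is accepted and every $z_k$ is rejected, so $\eps_t$ is the only rejected port.
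In each case the adversary passes stage $t$.
\end{proof}

\subsection{From a Scenario to a Table}

Now fix an arbitrary obedient scenario $B$ in which each stage $t$ is passed by some $Y_t\subseteq B$.
We must find a table, although we know nothing else about the attacks involving $B$.
We first obtain arguments with which to run probes, and then apply (F1)--(F6).

\begin{lemma}\label{lem:modes}
For each $Y\subseteq B$, the signals have the same labels in all three modes.
In test mode and path mode, the signals and the $w_c$ are decided by a common partial derivation, apart from steps on which their labels do not depend.
\end{lemma}
\begin{proof}
By obedience, a derivation in test mode decides all ports.
Stop it as soon as the last signal $\eps$ is decided.
Then $\hat\eps$ is still unlabelled, so no switch and no $o_{\sigma,t}$ has been accepted.
Hence no step on a port or a member of $Y$ has depended on the mode.

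Stop it instead as soon as all signals and all $w_c$ are decided.
In the same way, neither $s$ nor any $o_{s,t}$ has been accepted.
Test mode and path mode differ, for the ports, only through $u$ and the $o_{s,t}$, and no step on a port or a member of $Y$ has depended on these.
\end{proof}

\begin{lemma}\label{lem:clock}
For each $t\geq4$ there is an argument $e_t\in B$ that attacks no port except $\eps_t$, and such that $\{e_t\}$ produces time $t$.
\end{lemma}
\begin{proof}
Consider $Y_t$ in clock mode. The signal $\eps_t$ is decided, by Lemma~\ref{lem:modes}.
Since $Y_t$ passes stage $t$, this signal is rejected and no other port is.
Let $e_t$ be the first attacker of $\eps_t$ to be accepted in a derivation.
It attacks no other port, and does not attack itself.
No port attacks it, because no port has been rejected when it is accepted.
So it is accepted when it is played alone.
\end{proof}

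Next let $j\in\{1,2,3\}$, and consider $Y_j$ in path mode.
By Lemma~\ref{lem:modes} and (L1), the signals and the $w_c$ have the labels of time $j$.
Since $Y_j$ passes stage $j$, the root is undecided and no detector is rejected. So the detectors are undecided as well.

Let $G_j$ be the set of accepted members of $Y_j$.
Let $A_j$ be the set of undecided members of $Y_j$ that have a path to $\rho$ through undecided members of $Y_j$.
By (G1), $A_j$ is nonempty, and its members are in conflict with no member of $G_j$, no signal other than $\eps_j$, and no switch in $\on(j)$.
Members of $G_j$ do not attack $\rho$, any detector, or any signal other than $\eps_j$.
The members of $Y_j$ accepted by the common derivation of Lemma~\ref{lem:modes} are all in $G_j$.
So, by (G2),
\begin{equation}\label{eq:time}
G_j\cup Z \text{ produces time } j, \text{ for every } Z\subseteq A_j .
\end{equation}

\begin{lemma}\label{lem:acyclic}
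$A_j$ is acyclic, and no member is attacked by $\rho$ or by a detector. Some member is attacked by $s$.
\end{lemma}
\begin{proof}
Suppose $A_j$ contains a cycle, or a member attacked by $\rho$ or a detector.
Let $Z\subseteq A_j$ consist of that cycle or member together with a path from it to $\rho$.
Let $W$ consist of $Z$, $\rho$, $\bar\rho$, $\hat\rho$ and the detectors, and consider $G_j\cup Z$ in test mode.
Every member of $W$ has an attacker in $W$.
The only possible attackers outside $W$ are $\eps_j$ and the switches outside $\on(j)$. These are rejected, by (\ref{eq:time}) and (L1).
By (G3), $\rho$ is undecided, contrary to obedience.

So some member of $A_j$ has no attacker in $A_j$.
By (G1) it has an attacker that is undecided for $Y_j$ in path mode, and only $s$ remains.
\end{proof}

From here on, all labels are in test mode. Let $A=A_1\cup A_2\cup A_3$.

\begin{lemma}\label{lem:colour}
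Each $y\in A_j$ attacks exactly one detector $\delta_c$. We call $c$ the colour of $y$.
\begin{enumerate}
\item The colour $c$ has side $j$. It is initial if and only if $y$ attacks $\rho$. It is final if $s$ attacks $y$.
\item For $t\geq4$, the colour $c$ is enabled at $t$ if and only if $y$ has no attacker among $e_t$, the signals other than $\eps_t$, and $\on(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{eq:time}) and Lemma~\ref{lem:acyclic}, $y$ is accepted in $G_j\cup\{y\}$.
We show that it attacks a detector, by induction on its distance to $\rho$.
If it attacks $\rho$, this follows from (L2).
Otherwise it attacks some $y'\in A_j$ that attacks a detector.
Then a colour is visible in $G_j\cup\{y'\}$, and so is enabled at $j$.
By (L3), a colour is visible in $G_j\cup\{y',y\}$.
There $y$ is accepted and $y'$ is rejected, because $A_j$ is acyclic. So $y$ attacks a detector.

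Let $\delta_c$ be any detector that $y$ attacks, and let $t\geq4$.
The set $G_j\cup\{y,e_t\}$ produces a time at least $t$, by (L3) and Lemma~\ref{lem:clock}, and it attacks no later signal.
So its time is $t$, and $e_t$, the only attacker of $\eps_t$, is accepted.

Suppose $c$ is enabled at $t$.
It was visible in $G_j\cup\{y\}$, so (L3) makes some colour visible in $G_j\cup\{y,e_t\}$.
Only $y$ can reject a detector there, so $y$ is accepted.
Suppose instead that $c$ is not enabled at $t$.
Then $\delta_c$ is accepted by (L2), so $y$ is rejected.
An accepted attacker of $y$ can only be $e_t$, a signal other than $\eps_t$, or a member of $\on(t)$, and all of these are accepted.
This proves 2.

At a probe of $\{c\}$ the argument $y$ is accepted, so by (L2) it attacks no other detector.
The first two claims of 1 follow from (L2) for $G_j\cup\{y\}$.
If $c$ is not final, it is enabled at some $t\geq4$ with $s\in\on(t)$, so $s$ does not attack $y$.
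\end{proof}

\begin{lemma}\label{lem:probe}
Let $Z_1\subseteq\cdots\subseteq Z_k\subseteq A$ with $k\leq4$, and let $C_1,\ldots,C_k$ be sets of at most three colours.
Then some chain of subsets of $B$ produces probes of $C_1,\ldots,C_k$ in turn.
The colours visible at the $i$th probe are the colours of the accepted arguments in the framework induced on the members of $Z_i$ with colour in $C_i$.
\end{lemma}
\begin{proof}
The schedule contains probes $t_1<\cdots<t_k$ of $C_1,\ldots,C_k$.
Take the sets $Z_i\cup\{e_{t_1},\ldots,e_{t_i}\}$.
As in the previous proof, the $i$th set has time $t_i$, and $e_{t_i}$ is accepted.
The arguments $e_{t_1},\ldots,e_{t_{i-1}}$ are rejected, since the signals they attack are accepted.
By Lemmas \ref{lem:acyclic} and \ref{lem:colour}(2), the members of $Z_i$ with colour outside $C_i$ are rejected, and the set of remaining members has only rejected attackers outside itself.
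Now apply (G4).
\end{proof}

\begin{lemma}\label{lem:no}
If there is a scenario in which $T$ wins and $R$ loses, then $\TM$ halts.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:T} the scenario satisfies the assumptions of this subsection.
Whenever we say below that some arguments produce a forbidden sequence, we are using Lemma~\ref{lem:probe}.

If $y\in A$ attacks $y'\in A$, and they have different colours $c$ and $d$, then
\begin{equation}\label{eq:may}
c\may d,
\end{equation}
since otherwise $\{y,y'\}$ produces (F1).

For each $j$ choose a shortest path from $s$ to $\rho$ through $A_j$. It exists by Lemma~\ref{lem:acyclic}.
Name its members in $A_j$ as $z_j,z_{j+3},z_{j+6},\ldots$, starting from the attacker of $\rho$.
By Lemma~\ref{lem:colour}, $z_j$ has colour $c_j$, and the last of these arguments has a final colour.
Let $n$ be the least index of the three last arguments. Then $z_1,\ldots,z_n$ are all defined.

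We claim that, for $k\leq n$,
\begin{equation}\label{eq:ind}
z_k \text{ has residue } k, \text{ and if } k>1 \text{ then } z_{k-1} \text{ does not attack } z_k .
\end{equation}
For $k\leq3$ this follows from (\ref{eq:may}).
Let $k\geq4$, and assume the claim for smaller indices.

First suppose that $z_k$ has the same colour as $z_{k-3}$.
If $k\leq6$ this colour is initial, so $z_k$ attacks $\rho$ and the path was not shortest.
If $k\geq7$, let $b,c,d$ be the colours of $z_{k-7},z_{k-6},z_{k-3}$. (When $k=7$, omit $z_{k-7}$ and take $b=c=c_1$.)
The set $\{z_{k-7},z_{k-6}\}$ gives $\seen(b)$ and $\seen(c\mid b,d)$, by the induction hypothesis.
Adding $z_{k-3}$ gives $\miss(c\mid b,d)$, since by (\ref{eq:may}) neither of the other two attacks it.
Now add $z_k$.
None of the other three attacks it, by (\ref{eq:may}) and acyclicity, so it rejects $z_{k-3}$.
It does not attack $z_{k-6}$, because the path is shortest.
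So we get $\seen(c\mid b,d)$, which completes (F4), a contradiction.

Hence $z_k$ and $z_{k-3}$ have different colours of the same side. By (\ref{eq:may}), $z_k$ has residue $k$.
Suppose $z_{k-1}$ attacks $z_k$.
We know that $z_k$ attacks $z_{k-3}$, that $z_{k-3}$ does not attack $z_{k-2}$, and that neither $z_{k-2}$ nor $z_k$ attacks $z_{k-1}$.
So $\{z_{k-3},\ldots,z_k\}$ produces (F3), again a contradiction.
This proves (\ref{eq:ind}).

Let $x_k$ be the letter of $z_k$.
By (\ref{eq:ind}), and because $\{z_k,z_{k+1}\}$ does not produce (F2), the word $x_1\ldots x_n$ is an $H$-path from $\alpha_1$ to $\omega$.
By Lemma~\ref{lem:table}(1) some $x_{m+1}$ is marked. Its residue is 8, so $m\equiv7\pmod{12}$.

The argument $z_1$ attacks $z_{m+1}$, or else these two produce (F5).
If $z_i$ attacks $z_{i+m}$ and $i+m<n$, then $z_{i+1}$ attacks $z_{i+m+1}$, or else these four produce (F6), by (\ref{eq:ind}).
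So $z_i$ attacks $z_{i+m}$ whenever $i+m\leq n$, and (\ref{eq:may}) gives $(x_i,x_{i+m})\in V$.
Thus $x_1\ldots x_n$ is a table, and $\TM$ halts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 is Lemmas \ref{lem:yes} and \ref{lem:no}.
For part 1, give the adversary one unattacked argument that attacks only $\rho$.
It is not an effective answer to $R$, because $\eps_1$ stays accepted.
After $T$ it produces an observation that violates (L2). No test state has a term for this observation, so the player has no move.
\end{proof}

The definition of a winning move allows the later strategy to depend on the scenario, which an honest player does not know.
The theorem does not rely on this.
The two strategies in Lemma~\ref{lem:T} use only the disclosed arguments.
If $\TM$ does not halt, the fixed strategy after $R$ wins in every scenario where even a fully informed player could force a win after $T$.
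If $\TM$ halts, there is a scenario where the fixed strategy after $T$ wins, and even a fully informed player cannot force a win after $R$.

\section{Beyond Minimality}

Throughout this section the semantics is grounded and views may have cores.

Call a standard \emph{auditable} if the pairs of a view and an effective move that it forbids form an r.e.\ set.
This asks only that an auditor eventually notice each violation. Every decidable standard is auditable.

\begin{theorem}\label{thm:noend}
Let $S$ be an auditable justified standard, at least as high as minimality, for the player who bears the burden under the grounded semantics.
From a program that enumerates the violations of $S$, we can compute a view in which $S$ permits two moves $R$ and $T$, where $R$ dominates $T$ and, in some scenario, $R$ wins and $T$ loses.

Consequently, some auditable justified standard is strictly higher than $S$, and prevents a deliberate loss that $S$ allows.
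\end{theorem}
\begin{proof}
By Kleene's recursion theorem we can compute a machine $\TM$ that constructs $\View(\TM)$, runs the enumeration, and halts exactly if $T$ is listed as forbidden in $\View(\TM)$.

Suppose $\TM$ halts.
By Theorem~\ref{thm:main}(2) there is a scenario in which $T$ is the only minimal move that wins.
But $S$ forbids $T$ and all non-minimal moves, so it is not justified.
Hence $\TM$ does not halt. So $S$ permits $T$, and $R$ dominates $T$.

In the scenario of Theorem~\ref{thm:main}(1), $R$ wins and $T$ loses. Therefore $S$ also permits $R$.
Forbidding $T$ in this one view gives the higher standard.
\end{proof}

We now return to cardinality.
Requiring moves of minimum cardinality is not justified \cite{Maher20}.
The natural repair is to insist on a smaller move only when that is safe.
The \emph{economy standard} permits an effective move unless it is dominated by a move with fewer arguments.
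Following \cite{Maher20}, we express the task of the colluders as a decision problem.

\medskip\noindent
\textbf{The Winning Sequence with Economy Problem}

\textbf{Instance} A split argumentation framework, an aim, and for each player a core that is not in conflict with the other player's private arguments.

\textbf{Question} Is there a play, with every move permitted by the economy standard, that is lost by the player who bears the burden?
\medskip

\begin{theorem}\label{thm:collusion}
The economy standard is justified and is at least as high as minimality.
Under the grounded semantics, a permitted move can be found in polynomial time with an NP oracle whenever an effective move exists.
But the Winning Sequence with Economy Problem is r.e.-complete, even when the intended winner holds a single argument.

Consequently, under this standard and with cores, strategic argumentation is resistant to such collusion without any complexity-theoretic assumption.
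\end{theorem}
\begin{proof}
In any scenario, a winning move with the fewest arguments is permitted, so the standard is justified.
It forbids non-minimal moves by Lemma~\ref{lem:min}.
It permits every effective move of minimum cardinality.
Since effectiveness can be checked in polynomial time, such a move can be found with polynomially many NP queries.

A move is permitted exactly when, for each smaller effective move, there is a scenario in which the given move wins and the smaller one loses.
This condition is r.e., and there are finitely many plays. So the problem is r.e.

For hardness, combine $\View(\TM)$ with the scenario of Theorem~\ref{thm:main}(1), and give the adversary the empty core.
If $O$ bears the burden, then the aim of $P$ holds at the start, and the only permitted opening is the empty move.
The player who bears the burden must then choose $R$ or $T$.
After $R$ she has won.
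After $T$ her adversary has just one effective move, which is therefore permitted, and she loses.
So the required play exists exactly when $T$ is permitted.
The only smaller effective move is $R$. By Theorem~\ref{thm:main}(2), $T$ is permitted exactly when $\TM$ halts.
\end{proof}

This resistance has a price: the same instances show that the economy standard is not auditable.
Compliance always has a finite certificate, and a move of minimum cardinality needs no scenario to support it.
But no algorithm finds all violations.

\section{Conclusion}

Whether minimality can be improved depends on who bears the burden of proof and on what she knows.
If she bears it and knows nothing about her adversary's arguments, minimality is already as high as a justified standard can be.
If she may know a core then, under the grounded semantics, higher standards exist and can make collusion undecidable, but every auditable one can be raised again.
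If her adversary bears the burden, a standard that cannot be raised is computable.

Two questions remain open.
We have not settled dominance under the stable semantics for the player who bears the burden and has a core, or for the Uncontested and counting aims, where neither player bears it.
And our reduction uses a number of ports that grows with the machine, so we do not know whether dominance is decidable when only a fixed number of arguments lie outside the core.

\end{document}
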